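# Instantiation Size and the Length of Uniform Explanation Dialogues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Booth, Gabbay, Kaci, Rienstra and van der Torre translate abductive logic programs into argumentation frameworks, possibly of exponential size, and prove explanations by dialogues. We ask how far a different translation can improve on theirs. We allow any translation whose arguments and attacks are switched on by conjunctions of conditions on abducibles. We consider skeptical dialogues that are *uniform*, meaning that they stay valid however the abducibles outside the hypothesis are changed. For every $\varepsilon>0$ we give $\delta>0$ and programs of size $n$ for which every such translation with at most $2^{n^\delta}$ arguments either loses a uniform dialogue or needs one with at least $2^{n^{2-\varepsilon}}$ moves and a dispute of length at least $n^{2-\varepsilon}$. In the original translation, disputes of length $n$ suffice. The lower bound is unconditional, and the exponent 2 is optimal.

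## 1 Introduction

Abduction in argumentation looks for a change to an argumentation framework (AF) that makes an observation acceptable. Booth et al. [1] model the admissible changes by an abductive AF (AAF). They give dialogues that are played over all the changed frameworks at once, and they show that every abductive logic program (ALP) instantiates an AAF. Together these results give a dialogical proof theory for abductive logic programming.

This proof theory is expensive. A program of size $n$ may generate exponentially many arguments, and the general bound on the length of its dialogues is $2^{O(n^2)}$. Polynomial instantiations are known for closely related formalisms [12]. This raises the question whether some instantiation has both few arguments and short dialogues.

We answer it for the skeptical dialogues that use simultaneous play in full. Call a dialogue *uniform* for a hypothesis if it also proves every extension of that hypothesis. We compare all *guarded* instantiations, in which the presence of an argument or attack is a conjunction of conditions on abducibles. We obtain two results.

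1. There are programs for which every guarded instantiation with at most $2^{n^\delta}$ arguments that retains the uniform dialogues of [1] needs uniform dialogues with $2^{n^{2-\varepsilon}}$ moves. This far exceeds the number of hypotheses, which is at most $3^n$. Single disputes must have length $n^{2-\varepsilon}$, although length $n$ suffices in [1] (Theorem 2).
2. The exponent 2 is optimal. With $O(n^2)$ arguments one can retain all uniform dialogues, using $2^{O(n^2)}$ moves and disputes of length $O(n^2)$. With $O(n^2+n^s)$ arguments, disputes of length $O(n^2/(s+1))$ suffice (Theorem 1).

So the exponential instantiation of [1] can be compressed, but compression preserves the worst-case length of uniform dialogues and nearly squares the length of their disputes. The main step is a size–depth trade-off for monotone circuits that evaluate a fixed program under the well-founded semantics (Theorem 3).

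Section 2 recalls the definitions we need, and Section 3 introduces guards and uniform dialogues. Section 4 proves the upper bounds and Section 5 the lower bound. Sections 6 and 7 discuss related and future work.

## 2 Preliminaries

An AF is a finite set of arguments with an attack relation $\rightsquigarrow$ [6]. Its complete extensions are the sets $\lambda^{-1}(1)$, where $\lambda$ ranges over the *complete labellings* [3]. These are the maps into $\{0,\frac12,1\}$ with
$$\lambda(a)=1-\max\{\lambda(b): b\rightsquigarrow a\},\qquad \max\emptyset=0.$$
An *observation* is a set of arguments. It is skeptically (credulously) *supported* if it meets every (some) complete extension.

Programs are finite and ground. A rule $r$ has a head, positive premises $\mathrm{pos}(r)$ and negated premises $\mathrm{neg}(r)$. Let $P$ have $k$ atoms and let $v$ map them to $\{0,\frac12,1\}$. Put $\Gamma^0(v)=0$, and let $\Gamma^{j+1}(v)(p)$ be the maximum, over the rules $r$ with head $p$, of
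$$\min\big(\{1\}\cup\{\Gamma^j(v)(a):a\in\mathrm{pos}(r)\}\cup\{1-v(b):b\in\mathrm{neg}(r)\}\big).$$
The limit is $\Gamma(v)=\Gamma^k(v)$. The *partial stable models* are the solutions of $v=\Gamma(v)$. A skeptical (credulous) consequence is an atom with value 1 in all (some) of them.

For a set $T$ of atoms, let $\mathrm{Cn}_P(T)$ be the least model of the rules with $\mathrm{neg}(r)\cap T=\emptyset$, after deleting their negated premises. The skeptical consequences form the least fixed point of $\mathrm{Cn}_P\circ\mathrm{Cn}_P$ [15, 21].

An *ALP* is a program $P$ with a set $U$ of abducible facts. Its *size* $n$ is $|U|$ plus the number of atom occurrences in $P$. A *hypothesis* is a pair $H=(\Delta^+,\Delta^-)$ of disjoint subsets of $U$, to be added and removed respectively. A *state* is a set $S\subseteq U$, and $P_S=(P\setminus U)\cup S$.

An *AAF* is an AF together with a set of *abducible AFs* that contains it.

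**Definition 1** ([1]). An *OPP reply* to an argument $a$ lists every attack $b\rightsquigarrow a$ that occurs in some abducible AF, and ends with a concession. PRO answers each listed attack in one of two ways:

- by a *negation* of that attack; or
- by a *defence* $c\rightsquigarrow b$, followed by an OPP reply to $c$.

A (skeptical) *dialogue* $D$ for an observation $X$ is a finite OPP reply to some $a\in X$, followed by a success claim. Its *information state* $J(D)$ consists of the abducible AFs that contain $a$, contain all the defences, and contain none of the negated attacks.

Because hypotheses can add and remove arguments, we let observations contain arguments of any abducible AF, and we require explicitly that $a$ be present. An abducible AF then skeptically supports $X$ iff it belongs to $J(D)$ for some dialogue $D$ for $X$ [1, Theorem 1].

The *length* of a dialogue is its number of moves. A *dispute* is a chain of nested OPP replies, and the *depth* is the length of a longest dispute. By induction on $d$, a dialogue of depth $d$ over $N$ arguments has at most $(4N)^d$ moves.

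## 3 Guarded AAFs

Some limit on how an AF may depend on the state is needed, since otherwise one argument could be present exactly when the query holds.

**Definition 2.** A *guard* is a pair $(U^+,U^-)$ of disjoint subsets of $U$. A state $S$ satisfies it if $U^+\subseteq S$ and $U^-\cap S=\emptyset$. A *guarded AAF* is an AF with a guard on every argument and attack, where the guard of an attack includes those of its endpoints. Its abducible AFs are the frameworks $G_S$ formed by the arguments and attacks whose guards $S$ satisfies.

An *instantiation* of $(P,U)$ is a guarded AAF with an observation $X_Q$ for each atom $Q$, such that for all $S$, $Q$ is a skeptical (credulous) consequence of $P_S$ iff $G_S$ skeptically (credulously) supports $X_Q$.

We call the construction of [1, 22] the *standard instantiation*. Its arguments are the triples $(p,\Pi,B)$ arising from derivations of an atom $p$ in $P\cup U$ that repeat no rule along a branch. Here $\Pi$ is the set of rules used and $B$ the set of their negated premises. The argument has guard $(\Pi\cap U,\emptyset)$ and is attacked by the arguments whose conclusion lies in $B$. The set $X_Q$ consists of all arguments with conclusion $Q$.

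**Definition 3.** A dialogue $D$ is *uniform* for $H=(\Delta^+,\Delta^-)$ if $G_S\in J(D)$ for all $S$ with $\Delta^+\subseteq S\subseteq U\setminus\Delta^-$. An instantiation is *faithful* if it has a uniform dialogue for $H$ and $X_Q$ whenever the standard instantiation has one.

Given $H$, call an argument or attack *certain* if it is present in all these $G_S$, and *excluded* if it is present in none. Call a reply *uniform* if all its defences are certain and all its negated attacks are excluded. A uniform dialogue is then a uniform reply to a certain argument, followed by the success claim.

**Example 1.** Let $P=\{q\leftarrow{\sim}p;\ p\leftarrow{\sim}u,{\sim}u'\}$ and $U=\{u,u'\}$. OPP attacks the argument for $q$ with the argument for $p$, and PRO answers with the argument for $u$. This dialogue is uniform for $(\{u\},\emptyset)$, because it makes no commitment about $u'$.

**Proposition 1.** *The standard instantiation has at most $n2^n$ arguments. If it has a uniform dialogue for $H$ and $X_Q$, then it has one of depth at most $n$, and hence of length $2^{O(n^2)}$.*

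*Proof.* An argument is determined by $p$ and $\Pi$. Let $d(p)$ be the least depth of a uniform reply to a certain argument with conclusion $p$. A defender can be exchanged for any certain argument with the same conclusion. So if a finite value $d>1$ is attained, then $d-1$ is attained too. There are at most $n$ atoms, so all finite values are at most $n$. ∎

## 4 Compact instantiations

We unfold derivations into stages and add an argument for each small set of atoms that might be unfounded. A rule is *external* to a set $Z$ if its head is in $Z$ and none of its positive premises is.

**Definition 4.** Let $(P,U)$ have $k$ atoms. The guarded AAF $M_s$ has the following arguments:

- $p$ and $\bar p_0,\dots,\bar p_k$ for each atom $p$;
- $r_*$ and $r_1,\dots,r_k$ for each rule $r\in P\setminus U$;
- $[Z]$ for each nonempty set $Z$ of at most $s$ atoms;
- $\hat u$, with guard $(\{u\},\emptyset)$, for each $u\in U$.

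There are no other guards, except those inherited by attacks. For $1\le j\le k$ the attacks are as follows.

- $p$ is attacked by $\bar p_k$ and by every $[Z]$ with $p\in Z$.
- $\bar p_j$ is attacked by $r_j$ for every rule $r$ with head $p$, and by $\hat p$ if $p\in U$.
- $r_j$ is attacked by $\bar a_{j-1}$ for $a\in\mathrm{pos}(r)$, and by every $b\in\mathrm{neg}(r)$.
- $[Z]$ is attacked by $r_*$ for every $r$ external to $Z$, and by $\hat u$ for $u\in Z\cap U$.
- $r_*$ is attacked by every $b\in\mathrm{neg}(r)$, and by every attacker of an atom in $\mathrm{pos}(r)$.

We put $X_Q=\{Q\}$.

**Theorem 1.** *For every ALP of size $n$ and $0\le s\le n$, $M_s$ is a faithful instantiation with $O(n^2+n^s)$ arguments. The uniform dialogues required by faithfulness can be chosen of depth $O(n^2/(s+1))$. For $s=0$ they can also be chosen of length $2^{O(n^2)}$.*

*Proof. Correctness.* Fix $S$, and let $v$ be the restriction to atoms of a complete labelling of $G_S$. Then $\bar p_j$ has label $1-\Gamma^j(v)(p)$, computed in $P_S$. The label of $r_*$ is the value under $v$ of the body of $r$. The label of $[Z]$ is $1-E_Z$, where $E_Z$ is the largest body value of a rule of $P_S$ external to $Z$. Hence
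$$v(p)=\min\big(\{\Gamma(v)(p)\}\cup\{E_Z: p\in Z,\ |Z|\le s\}\big).\tag{1}$$
Conversely, these formulas extend any solution of (1) to a complete labelling.

Let $c>0$. Suppose that $\Gamma^j(v)(p)\ge c$, and that $v(a)\ge c$ whenever $\Gamma^{j-1}(v)(a)\ge c$. Then $E_Z\ge c$ for every $Z\ni p$. Indeed, take a member of $Z$ that reaches $c$ at the earliest stage. The rule responsible is external to $Z$ and has body value at least $c$.

This shows that $v=\Gamma(v)$ implies (1). It also shows, by induction on $j$, that (1) implies $v\ge\Gamma^j(v)$, and hence $v=\Gamma(v)$. So $M_s$ is an instantiation.

*Uniform dialogues in the standard instantiation.* Fix $H$. Write $\mathrm{Cn}^-$ and $\mathrm{Cn}^+$ for the operators of the states $\Delta^+$ and $U\setminus\Delta^-$. Put $T_0=F_0=\emptyset$, let $F_{i+1}$ be the complement of $\mathrm{Cn}^+(T_i)$, and let $T_{i+1}=\mathrm{Cn}^-(\mathrm{Cn}^+(T_i))$. Both sequences increase, and $T_i$ reaches its limit $T$ within $k$ rounds.

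We show by induction on the reply that if a certain argument $(p,\Pi,B)$ has a uniform reply, then $p\in T$. Suppose $b\in B\cap\mathrm{Cn}^+(T)$. Deriving each atom at its earliest stage gives an argument $(b,\Pi',B')$ in the state $U\setminus\Delta^-$ with $B'\cap T=\emptyset$. Its attack is not excluded, so it is answered by a defender with conclusion in $B'$. By induction that conclusion is in $T$, a contradiction. Thus $B\cap \mathrm{Cn}^+(T)=\emptyset$, and $p\in\mathrm{Cn}^-(\mathrm{Cn}^+(T))=T$.

*Uniform dialogues in $M_s$.* List $T$ as $p^1,p^2,\dots$, round by round and in order of derivation. An atom of $T_{i+1}\setminus T_i$ is then in $\Delta^+$, or it has a rule whose positive premises precede it and whose negated premises lie in $F_{i+1}$.

Call an argument *$d$-refuted* if it has a certain attack from an argument with a uniform reply of depth at most $d$. We process $F_1,T_1,F_2,T_2,\dots$ in turn, starting with $d=0$, and maintain two properties:

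- every processed atom of the sets $F_i$ is $d$-refuted;
- for every processed $p^j$, all attackers of $p^j$ and all $\bar p^{\,j}_l$ with $l\ge j$ are $d$-refuted.

In particular, a processed $p^j$ has a uniform reply of depth at most $d+1$.

Consider $p\in F_{i+1}$. Each rule in $P\setminus U$ with head $p$ has a negated premise in $T_i$ or a positive premise in $F_{i+1}$. If $p\in U$, then $\hat p$ is excluded. By induction on $l$, $\bar p_l$ has a uniform reply of depth at most $d+2+l$. So processing $F_{i+1}$ raises $d$ by at most $k+2$.

If $Z=F_{i+1}\setminus F_i$ has at most $s$ elements, an increase of 2 suffices. This is trivial for empty $Z$. Otherwise every rule external to $Z$ has a negated premise in $T_i$ or a positive premise in $F_i$, so $[Z]$ has a uniform reply of depth at most $d+2$. The larger increase therefore occurs at most $k/(s+1)$ times.

Now consider $p^j$, with its rule $r$. The arguments $r_*,r_j,\dots,r_k$ have uniform replies of depth at most $d+1$. They refute each $\bar p^{\,j}_l$ with $l\ge j$, and each $[Z]$ with $p^j\in Z$ that contains no earlier atom of the list. The other attackers of $p^j$ are already refuted. If $p^j\in\Delta^+$, we use $\hat p^j$ instead. So $d$ rises by at most 1, and its final value is $O(k+k^2/(s+1))$.

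Finally, $M_0$ has $O(n^2)$ attacks. Choose one uniform reply of least depth for each argument that has one, and use it at every occurrence. Depths decrease along a dispute, so a dispute is determined by its set of OPP attacks. The length is therefore $2^{O(n^2)}$. ∎

## 5 A lower bound for uniform dialogues

**Theorem 2.** *For every $0<\varepsilon<1$ there are $\delta=\Omega(\varepsilon^2)$ and ALPs of arbitrarily large size $n$, each with a query $q$, that have the following property. For every instantiation with at most $2^{n^\delta}$ arguments there is a hypothesis $H$ such that:*

1. *the standard instantiation has a uniform dialogue for $H$ and $X_q$;*
2. *in the given instantiation, every uniform dialogue for $H$ and $X_q$ has depth at least $n^{2-\varepsilon}$ and length at least $2^{n^{2-\varepsilon}}$.*

The program describes a game that Eve wins if she can play forever with only finitely many *resets*. We construct states in which she wins but must pass through about $n$ levels, with one reset per level. We also construct states in which she loses but can postpone each reset for about $n$ moves. The levels are hidden by random shifts, and the postponement is governed by random digits. A small instantiation cannot avoid counting through both.

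### 5.1 The program

Fix $h\ge6$ and let $w$ be sufficiently large. Asymptotic notation may depend on $h$. Put
$$t=w^2,\qquad C=w^h,\qquad R=w^{h-5},\qquad K=C^h,\qquad L=(K-1)hR^h .$$

A *type* is a triple $\tau=(j,f,\sigma)$ with $j\in[h]$, *mode* $f\in\{0,\dots,h\}$ and $\sigma\in[t]^h$. A *choice* is a pair $c=(s,f')$ in $\Sigma=[t]\times\{0,\dots,h\}$. Let $\sigma'$ be $\sigma$ with coordinate $j$ replaced by $s$. The next type $\tau c$ is $(j+1,f,\sigma')$ if $j<h$, and $(1,f',\sigma')$ if $j=h$. Play thus proceeds in *rounds* of $h$ steps, each round having one mode.

A *position* is a triple $p=(\tau,u,a)$ with $u\in\mathbb Z_C^h$ and $a\in\mathbb Z_C$. A *move* is a triple $m=(p,c,p')$, where $p'=(\tau c,u',a')$ and $u'$ agrees with $u$ outside coordinate $j$. It is a *reset* if $j=h$ and $f=0$. Intuitively, Eve's opponent picks $c$, and Eve picks an available move with that choice.

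The abducibles are $e_m$ for each move, and $\mathit{start}_p$ and $\mathit{stop}_p$ for each position. The rules are:
$$\begin{aligned}
\mathit{lose}_p&\leftarrow \mathit{lose}_{m_1},\dots,\mathit{lose}_{m_l},\ {\sim}\mathit{stop}_p &&\text{for each }p,c,\text{ listing all moves }(p,c,\cdot),\\
\mathit{lose}_m&\leftarrow{\sim}e_m&&\text{for each }m,\\
\mathit{lose}_m&\leftarrow \mathit{lose}_{p'}&&\text{if }m=(p,c,p')\text{ is not a reset},\\
\mathit{lose}_m&\leftarrow{\sim}\mathit{win}_{p'}&&\text{if }m=(p,c,p')\text{ is a reset},\\
\mathit{win}_p&\leftarrow{\sim}\mathit{lose}_p&&\text{for each }p,\\
q&\leftarrow \mathit{start}_p,\ \mathit{win}_p&&\text{for each }p.
\end{aligned}$$
The size is proportional to the number of moves, so
$$n=\Theta(t^{h+1}C^{h+3})=\Theta(w^{h^2+5h+2}),\qquad L\ge w^{2h^2-5h}.\tag{2}$$

**Winning states.** A *node* is a pair $\nu=(i,\tau)$ with *level* $0\le i<K$. Write $i[1],\dots,i[h]$ for the base-$C$ digits of $i$, least significant first. For $\tau=(j,f,\sigma)$ define the *offsets*
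$$o_r(\nu)=\begin{cases}((i+1)\bmod K)[r]&\text{if }f=0\text{ and }r<j,\\ i[r]&\text{otherwise.}\end{cases}$$
For a fixed type, the offsets determine the level. If $i<K-1$, the successor $\nu c$ has type $\tau c$. Its level is $i+1$ if $j=h$ and $f=0$, and $i$ otherwise. It has the same offsets as $\nu$ outside coordinate $j$. The initial node is $\nu_0=(0,(1,h,(1,\dots,1)))$.

A *symbol* is a pair $(r,s)\in[h]\times[t]$, and $r$ is its *register*. The symbols of $\nu$ are the pairs $(r,\sigma_r)$. An *object* is a node or a symbol. Let $\mathcal X$ be the set of maps $x$ from objects to $\mathbb Z_C$. Each $x$ places the nodes at distinct positions
$$p_x(\nu)=\big(\tau,\ (o_r(\nu)+x(r,\sigma_r))_{r\in[h]},\ x(\nu)\big).$$
The state $S_x$ consists of:

- $\mathit{start}_{p_x(\nu_0)}$;
- $\mathit{stop}_{p_x(\nu)}$ for all $\nu$ of level $K-1$;
- $e_m$ for all $m=(p_x(\nu),c,p_x(\nu c))$ with $\nu$ of level below $K-1$ and $c\in\Sigma$.

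**Lemma 1.** *For every $x$, the standard instantiation has a uniform dialogue for $(S_x,\emptyset)$ and $X_q$.*

*Proof.* Let $T$ be the set of skeptical consequences of $P_{S_x}$, so $S_x\subseteq T$. We show by downward induction on the level that $\mathit{lose}_{p_x(\nu)}\notin\mathrm{Cn}(T)$, and hence $\mathit{win}_{p_x(\nu)}\in T$.

At level $K-1$, the stop atoms block all rules for these atoms. At a lower level, suppose some such atom is derived, and take one derived earliest, by the rule for a choice $c$. Then $\mathit{lose}_m$ was derived earlier for $m=(p_x(\nu),c,p_x(\nu c))$. The rule with ${\sim}e_m$ is blocked. If $m$ is a reset, the other rule is blocked by the induction hypothesis. Otherwise that rule needs a still earlier atom $\mathit{lose}_{p_x(\nu c)}$ at the same level. This is a contradiction.

Thus $q\in T$, and some dialogue $D$ for $X_q$ has $G_{S_x}\in J(D)$. In $D$, PRO's arguments conclude $q$, a *win* atom or an abducible, and OPP's arguments conclude *lose* atoms. The latter use no abducible facts, so their attacks are present in $G_{S_x}$ and none is negated. All guards are positive, so $D$ remains valid in every larger state. ∎

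**Losing states.** A *table* $y$ has two kinds of entries:

- $y(p)\in\Sigma\cup\{\bot\}$ for each position $p$;
- a *digit* $y(r,z)\in\{0,\dots,R-1\}$ for each $(r,z)\in[h]\times\mathbb Z_C$.

Let $\mathcal Y$ be the set of tables. Call $p$ *marked* if $y(p)\ne\bot$. The state $S_y$ contains $\mathit{start}_p$ iff $p$ is marked, and $\mathit{stop}_p$ iff $p$ is unmarked. For a move $m=(p,c,p')$ as above, it contains $e_m$ iff $y(p)\ne c$ or all of the following hold:
$$p'\text{ is marked},\qquad y(j,u'_j)=y(j,u_j)\ \text{ if }j<f,\qquad y(j,u'_j)<y(j,u_j)\ \text{ if }j=f.\tag{3}$$

**Lemma 2.** *For every $y$, $q$ is not a skeptical consequence of $P_{S_y}$.*

*Proof.* Consider the non-reset moves $m=(p,y(p),p')$ with $e_m\in S_y$. They form an acyclic graph on the marked positions. Indeed, a cycle would consist of whole rounds of nonzero mode, and by (3) each such round decreases $(y(r,u_r))_{r\in[h]}$ lexicographically.

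Let $T$ contain all atoms except $q$, the abducibles outside $S_y$, and the atoms $\mathit{win}_p$ with $p$ marked. Induction along the acyclic graph, using the rule for the choice $y(p)$, gives $\mathit{lose}_p\in\mathrm{Cn}(T)$ for every marked $p$. Hence $\mathrm{Cn}(\mathrm{Cn}(T))\subseteq T$, and the least fixed point omits $q$. ∎

### 5.2 From dialogues to circuits

Our circuits have one input per abducible, constants, and AND and OR gates of fan-in two. Inputs and constants count as gates. The next lemma adapts the parallel evaluation method of Ullman and Van Gelder [20].

**Lemma 3.** *Consider a guarded AAF with $N$ arguments and at most $n$ abducibles, an observation $X$, and $\ell\ge1$. There is a circuit of size $\ell(Nn)^{O(1)}$ and depth $O(\ell\log^2(Nn))$ that accepts $S$ if $(S,\emptyset)$ has a uniform dialogue for $X$ with fewer than $2^\ell$ moves, and rejects $S$ if it has no uniform dialogue for $X$.*

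*Proof.* For the hypothesis $(S,\emptyset)$, an item with guard $(U^+,U^-)$ is certain iff $U^-=\emptyset$ and $U^+\subseteq S$. It is excluded iff $U^-\cap S\neq\emptyset$. Both conditions are monotone in $S$.

Put $W_0=\emptyset$. Call $b\rightsquigarrow a$ *$j$-answered* if it is excluded or $b$ has a certain attack from a member of $W_j$. Call $a$ a *goal* if all attacks on it are $j$-answered. Draw an edge from $a$ to $c$ if, for some attack $b\rightsquigarrow a$, the attack $c\rightsquigarrow b$ is certain and all other attacks on $a$ are $j$-answered. Let $W_{j+1}$ consist of the arguments from which a goal is reachable.

Every member of $W_j$ has a uniform reply. Conversely, a reply with fewer than $2^{j+1}$ moves has at most one immediate subreply with $2^j$ or more moves. By induction on $j$, and then on the reply, every argument with a uniform reply of fewer than $2^j$ moves lies in $W_j$.

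Repeated squaring computes $W_{j+1}$ from $W_j$ and $S$ in size $(Nn)^{O(1)}$ and depth $O(\log^2(Nn))$. The circuit accepts if $X\cap W_\ell$ contains a certain argument. ∎

### 5.3 Structured sets and patterns

We give $\mathcal X$ and $\mathcal Y$ their uniform distributions. For a set $I$ of objects, let $\overline I$ be $I$ together with the symbols of its nodes.

**Definition 5.** A nonempty set $A\subseteq\mathcal X$ is *structured* with *kernel* $I$ if $|I|\le w$, all members of $A$ have the same restriction $\xi$ to $\overline I$, and
$$\Pr[E\mid A]\le 2^{|I'|}\Pr[E\mid\xi]$$
for every set $I'$ of objects and every event $E$ determined by the values on $\overline{I\cup I'}$.

**Lemma 4.** *Every $B\subseteq\mathcal X$ with $\Pr[B]>2^{-w}$ has a structured subset.*

*Proof.* Choose $I$ and an assignment $\xi$ to $\overline I$ that maximise $2^{-|I|}\Pr[B\mid\xi]$. The maximum is at least $\Pr[B]$, so $|I|\le w$. Let $A$ be the set of members of $B$ that extend $\xi$. For each extension $\xi'$ of $\xi$ to $\overline{I\cup I'}$, maximality gives
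$$\Pr[\xi'\mid A]=\frac{\Pr[B\mid\xi']}{\Pr[B\mid\xi]}\Pr[\xi'\mid\xi]\le2^{|I'|}\Pr[\xi'\mid\xi].\qquad∎$$

A *requirement* prescribes the value of one table entry. A *pattern* $\pi$ is a set of requirements on distinct entries, and $\mu(\pi)$ is the probability that a random table satisfies it.

We use Janson's inequality in the following form [11, 17]. Let $W$ be a random set whose elements are included independently, and let $A_1,\dots,A_M$ be nonempty sets, with repetitions allowed. Put
$$\alpha=\sum_i\Pr[A_i\subseteq W],\qquad \beta=\sum_{(i,j):\,A_i\cap A_j\ne\emptyset}\Pr[A_i\cup A_j\subseteq W],$$
where the second sum includes $i=j$. Then $W$ contains no $A_i$ with probability at most $e^{-\alpha^2/(2\beta)}$.

**Lemma 5.** *Let $\pi_1,\dots,\pi_M$ be patterns of size at most $b$, where $M\ge1$, and let $\kappa\ge b$. Suppose every nonempty pattern $\rho$ is contained in at most $M\mu(\rho)\kappa^{-|\rho|}$ of them. Then a random table satisfies none of them with probability at most $e^{-\kappa/(4b)}$.*

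*Proof.* We may assume that no $\pi_i$ is empty. Let $W$ include each requirement independently, with the probability that a random table satisfies it. Apply Janson's inequality with $\pi_i$ repeated $1/\mu(\pi_i)$ times, which is an integer. Then $\alpha=M$ and
$$\beta=\sum_{\pi_i\cap\pi_j\ne\emptyset}\frac1{\mu(\pi_i\cap\pi_j)}\le M^2\big((1+1/\kappa)^b-1\big)\le \frac{2bM^2}{\kappa}.$$
This proves the bound for $W$.

Now replace the random set of values at each entry by a single uniform value, one entry at a time. Fix all the other entries. Either some pattern is already contained, or one is contained exactly when this entry receives a value from a certain set $V$. If the entry has $m$ possible values, the probability of this changes from $1-(1-1/m)^{|V|}$ to $|V|/m$, which is no smaller. ∎

### 5.4 The depth of circuits

**Theorem 3.** *A circuit with at most $2^{w-1}$ gates that accepts every $S_x$ and rejects every $S_y$ has depth at least $L-1$.*

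Fix such a circuit. We say that a gate accepts $x$ or rejects $y$ if it does so on $S_x$ or $S_y$. Put
$$b=3hw,\qquad\kappa=w^3,\qquad\eta=2e^{-\kappa/(4b)}=2e^{-w^2/(12h)}.$$

**Lemma 6.** *There are $\mathcal X^*\subseteq\mathcal X$ with $\Pr[\mathcal X^*]\ge\frac12$ and a nonempty $\mathcal Y^*\subseteq\mathcal Y$ such that, for every gate $g$:*

1. *the members of $\mathcal X^*$ accepted by $g$ form a union of structured sets;*
2. *for every pattern $\pi$ of size at most $b$, the members of $\mathcal Y^*$ that satisfy $\pi$ and are rejected by $g$ form a set that is empty or has probability at least $\eta$.*

*Proof.* Start with $\mathcal X$. As long as some gate $g$ accepts a remaining $x$ that lies in no structured set of remaining elements accepted by $g$, delete $x$ and charge it to $g$. The elements charged to $g$ have total probability at most $2^{-w}$. Otherwise they contain a structured set by Lemma 4, and the first of its members to be deleted was not eligible for deletion. Summing over the gates proves the claim for $\mathcal X^*$.

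Starting with $\mathcal Y$, repeatedly delete any set that violates (2) of the lemma. Each pair $(g,\pi)$ causes at most one deletion, and there are $e^{O(w\log w)}$ pairs. The total probability deleted is at most $\eta\, e^{O(w\log w)}<1$. ∎

We will walk down the circuit while following a slow play of the game.

**The clock.** At each *time* $0\le\theta\le L$ the clock shows a level $i$, a step $j$, a mode $f$ and a vector $d\in\{0,\dots,R-1\}^h$. It starts at level 0 and step 1, with $d=(R-1,\dots,R-1)$.

Consider a round that starts with vector $d$. Its mode is the largest $r$ with $d_r>0$, or 0 if $d=0$. Let $d^-$ be the lexicographic predecessor of $d$, or $(R-1,\dots,R-1)$ if $d=0$. Step $j$ of the round replaces $d_j$ by $d^-_j$. The last step of a round of mode 0 also increases the level.

Each level lasts $hR^h$ steps, so level $K-1$ is first reached at time $L$. Step $j$ leaves $d_j$ unchanged if $j<f$ and decreases it if $j=f$, as (3) demands.

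**Definition 6.** A *plan* for a set $I$ of objects is a set $\Lambda$ of nodes, with a time for each node of $\Lambda$ and a choice $c(\nu)$ for each $\nu\in\Lambda\cap I$, subject to the following conditions.

1. Each node of $\Lambda$ has the level, step and mode shown by the clock at its time. The node $\nu_0$ is in $\Lambda$, with time 0.
2. If $\nu\in\Lambda\cap I$ has time $\theta$, then its successor $\nu c(\nu)$ is in $\Lambda$, with time $\theta+1$. Every node of $\Lambda$ is $\nu_0$, a member of $I$, or such a successor.
3. Let each $\nu\in\Lambda$ *label* its symbol in register $r$ with $(o_r(\nu),d_r)$, where $d$ is the clock vector at the time of $\nu$. Nodes that share a symbol give it the same label.

The *age* of the plan is its largest time. Given $x$, the plan imposes these *requirements*:

- for each node $\nu\in I$, that $y(p_x(\nu))=c(\nu)$ if $\nu\in\Lambda$, and $y(p_x(\nu))=\bot$ otherwise;
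- for each symbol $(r,s)\in\overline I$ that has a label $(o,z)$, that $y(r,\,o+x(r,s))=z$.

The requirements depend only on the restriction of $x$ to $\overline I$. If $|I|\le w$, then $|\Lambda|\le2w+1$. Plans admit two operations.

*Restriction to $I'\subseteq I$.* Keep $\nu_0$, the nodes of $\Lambda\cap I'$, and their successors. The result is a plan for $I'$. Its age is no larger, and its requirements are among the original ones.

*Extension to $I'\supseteq I$.* Suppose $|I|\le w$, $|I'\setminus I|\le2w$, and the age is below $L$. Take in turn each $\nu\in\Lambda\cap(I'\setminus I)$, with step $j$ and time $\theta$. Pick a symbol $(j,s)$ that is outside $\overline{I'}$ and not yet labelled. This is possible because $t>7w+1$. Put $c(\nu)=(s,f')$, where $f'$ is the clock's mode at time $\theta+1$, and add $\nu c(\nu)$ with time $\theta+1$.

The added node contains the fresh symbol, so it is new and lies outside $I'$. It labels its other symbols as $\nu$ does. We therefore obtain a plan for $I'$, whose age is larger by at most 1. Its requirements include the old ones. Each new requirement comes from a node in $I'\setminus I$, or from a symbol outside $\overline I$ that was labelled *before* the extension.

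A *situation* at a gate $g$ consists of a structured set $A\subseteq\mathcal X^*$, with kernel $I$, and a plan for $I$. We require that $g$ accept all of $A$, and that $g$ reject some $y\in\mathcal Y^*$ satisfying the plan's requirements. These requirements are the same for all $x\in A$.

**Lemma 7.** *Take a situation at $g$ of age below $L$. For each $x\in A$, let $I_x$ consist of $I$ and at most $2w$ further objects, and extend the plan to $I_x$. Then there are $x\in A$ and $y\in\mathcal Y^*$ such that $g$ rejects $y$, and $y$ satisfies the requirements imposed for $x$ by the plan for $I_x$.*

*Proof.* Let $\pi$ be the old requirements and $\pi_x$ the new ones. Both sets have size at most $2w+h(2w+1)\le b$. By Lemma 6, the tables in $\mathcal Y^*$ that satisfy $\pi$ and are rejected by $g$ have probability at least $\eta$. It suffices to show that a random table satisfies no $\pi_x$ with probability less than $\eta$.

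The position requirements in $\pi_x$ concern distinct entries, because $p_x$ is injective. The digit requirements come from a fixed collection of symbols outside $\overline I$, with at most $2w+1$ per register and with fixed labels. By Definition 5, two given symbols yield the same entry for at most a $4/C$ fraction of $A$. Since $4h(2w+1)^2/C\le\frac12$, the set $A'$ of those $x\in A$ for which $\pi_x$ is a pattern contains at least half of $A$.

Let $\rho$ be a nonempty pattern with $a$ digit requirements and $a'$ position requirements. If $\rho\subseteq\pi_x$, we can assign distinct objects to its requirements so that each object yields the required entry under $x$. Digit requirements receive symbols from the fixed collection, and position requirements receive nodes outside $I$.

For a fixed assignment, the event that all objects yield their entries is determined by the values on $\overline{I\cup I'}$, where $I'$ is the set of assigned objects. Its probability in $A$ is thus at most $2^{|\rho|}$ times its probability given $\xi$.

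We sum the probabilities given $\xi$ over all assignments. There are at most $(2w+1)^a$ ways to assign the symbols, and each succeeds with probability $C^{-a}$. Now fix the values of all symbols. For each position, at most one node has its type and its vector $u$, since the offsets determine the level. The values $x(\nu)$ of distinct nodes outside $I$ are still independent and uniform, so they all match with probability $C^{-a'}$. Allowing a factor 2 for the passage to $A'$, we get
$$\Pr[\rho\subseteq\pi_x\mid A']\le\Big(\frac{4(2w+1)}C\Big)^{a}\Big(\frac4C\Big)^{a'}\le(\kappa R)^{-a}\big(\kappa(|\Sigma|+1)\big)^{-a'}=\mu(\rho)\kappa^{-|\rho|}.$$
The second inequality holds because $\kappa R=C/w^2$, $\kappa(|\Sigma|+1)=O(w^5)$ and $C\ge w^6$. Lemma 5, applied to $(\pi_x)_{x\in A'}$, bounds the failure probability by $\eta/2$. ∎

*Proof of Theorem 3.* Suppose the depth is at most $L-2$. Since $\Pr[\mathcal X^*]\ge\frac12$, the set $\mathcal X^*$ is structured with empty kernel. With the plan $\{\nu_0\}$ it gives a situation of age 0 at the output gate.

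Suppose we have a situation of age below $L$ at an AND or OR gate $g$. For each $x\in A$ and each child of $g$ that accepts $x$, use Lemma 6 to choose a structured subset of $\mathcal X^*$ that contains $x$ and is accepted by that child. Let $I_x$ be the union of $I$ and the at most two chosen kernels. Apply Lemma 7 to obtain $x$ and $y$.

Since $g$ accepts $x$ and rejects $y$, so does one of its children. Take the structured set chosen for $x$ and that child, and restrict the extended plan to its kernel. This gives a situation at the child, witnessed by $y$, whose age is larger by at most 1.

A constant gate admits no situation. So we reach a situation of age at most $L-2$ at an input gate. Its abducible belongs to $S_x$ for every $x\in A$. For each such $x$, let $I_x$ be $I$ together with the one or two nodes that put the abducible into $S_x$. Lemma 7 gives $x$, an extended plan $\Lambda$ of age at most $L-1$, and a table $y$ that satisfies its requirements but whose state $S_y$ omits the abducible. There are three cases.

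- The abducible is $\mathit{start}_{p_x(\nu_0)}$. As $\nu_0\in\Lambda\cap I_x$, its position is marked, so the abducible is in $S_y$.
- It is $\mathit{stop}_{p_x(\nu)}$ with $\nu$ of level $K-1$. The age is below $L$, so $\nu\notin\Lambda$. Its position is unmarked, so the abducible is in $S_y$.
- It is $e_m$ with $m=(p_x(\nu),c,p_x(\nu c))$. As $e_m\notin S_y$, we have $y(p_x(\nu))=c$. Hence $\nu\in\Lambda$ and $c(\nu)=c$. Then $\nu c\in\Lambda\cap I_x$, so its position is marked. The symbols of both nodes in register $j$ are labelled and belong to $\overline{I_x}$. The two digits compared in (3) are therefore the clock's values of $d_j$ at consecutive times. So (3) holds and $e_m\in S_y$.

Each case is a contradiction. ∎

### 5.5 The trade-off

*Proof of Theorem 2.* Put $h=\lceil15/\varepsilon\rceil$ and $\delta=1/(3(h^2+5h+2))$. By (2), an instantiation with at most $2^{n^\delta}$ arguments has $N\le2^{\sqrt w}$ arguments when $w$ is large.

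Apply Lemma 3 to $X_q$ with $\ell=\lfloor L/w^2\rfloor$. The circuit has size $2^{O(\sqrt w)}\le2^{w-1}$ and depth $O(L/w)<L-1$. It rejects every $S_y$, since a uniform dialogue for $(S_y,\emptyset)$ would contradict Lemma 2. By Theorem 3 it therefore also rejects some $S_x$.

Take $H=(S_x,\emptyset)$. Lemma 1 gives the first assertion. By Lemma 3, every uniform dialogue for $H$ has at least $2^\ell$ moves, and hence depth at least $\ell/\log_2(4N)$. Both $\ell$ and this quotient are at least $L/w^3\ge w^{2h^2-5h-3}$. Finally,
$$\frac{2h^2-5h-3}{h^2+5h+2}>2-\frac{15}h\ge2-\varepsilon,$$
so by (2) both exceed $n^{2-\varepsilon}$ for large $w$. ∎

**Corollary 1.** *Fix $0<\varepsilon<1$. For a faithful instantiation to provide the required uniform dialogues with depth $O(n^{2-\varepsilon})$, $2^{O(n^\varepsilon\log n)}$ arguments always suffice, and $2^{n^{\Omega(\varepsilon^2)}}$ are necessary for some programs.*

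*Proof.* Use Theorem 1 with $s=\lceil n^\varepsilon\rceil$, and Theorem 2 with $\varepsilon/2$. ∎

**Remark 1.** The bound on the number of arguments cannot be dropped. For every hypothesis all of whose extensions skeptically explain $Q$, add to $X_Q$ an isolated argument guarded by that hypothesis. This takes at most $n3^n$ arguments and gives uniform dialogues with two moves.

**Remark 2.** A superpolynomial lower bound without uniformity would separate $\mathsf{P/poly}$ from nonuniform $\mathsf{NC}^1$. If these classes coincide, then "$Q$ is a skeptical consequence of $P_S$" has a NOR formula of polynomial size in $S$. Add this formula to $M_0$ as a tree of attacks with guarded leaves, and put its root in $X_Q$. Every skeptical explanation then has a dialogue of polynomial length.

## 6 Related work

Lehtonen et al. [12] study the number of arguments generated by assumption-based argumentation, and avoid an exponential blow-up by rewriting. We claim no novelty for polynomial size as such, or for unfolding derivations into stages. The arguments $[Z]$ correspond to the loop formulas of Lin and Zhao [13]. Treating small and large unfounded sets separately resembles the algorithm of Chatterjee et al. [4] for Büchi games.

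Booth et al. observe that the arguments of their instantiation cannot be selected independently, unlike those of Sakama [19]. Theorem 1 shows that independent selection suffices once auxiliary arguments are allowed. Theorem 2 applies to both kinds of instantiation.

Long disputes in particular AFs are well known. Dunne and Bench-Capon [7] obtain exponential lower bounds from proof complexity. Caminada [2] avoids the exponential length of the standard grounded game by changing the protocol. We keep the protocol of [1] and instead quantify over all guarded instantiations of subexponential size $2^{n^\delta}$. Our length bound does not apply to protocols that let PRO reuse an argument already defended.

The closest lower bounds are the supercritical size–depth trade-offs for monotone circuits. Göös et al. [9] give a function with circuits of quasipolynomial size that needs exponential size at polynomial depth. De Rezende et al. [5] give a function of $N$ variables with circuits of polynomial size $s$ that needs depth $N^{2.4}$ at size $s^{1.4}$. Rewriting a circuit as a program yields a program at least as large as the circuit's depth, so that route cannot give depth beyond $n$. Theorem 3 gives depth nearly quadratic in the size of the *program*, and holds up to size $2^{n^{\Omega(1)}}$.

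The proof follows the lifting method of Raz and McKenzie [16] and Garg et al. [8], from which we take the idea of structured sets. Lemma 5 is a weighted form of the sunflower arguments of Rossman [18] and Lovett et al. [14]. The fact that robustness to unspecified inputs forces monotonicity also underlies the work of Ikenmeyer et al. [10]. The ingredient specific to our problem is the game with shifted levels and a shared digit table. It lets one set of positions support two counters, each of nearly linear length.

## 7 Conclusions and Future work

For uniform skeptical dialogues, the instantiation of Booth et al. can be reduced to quadratically many arguments. However, for every $\varepsilon>0$ there is $\delta>0$ such that faithful guarded instantiations with at most $2^{n^\delta}$ arguments cannot improve the worst-case length to below $2^{n^{2-\varepsilon}}$. They also need disputes of length $n^{2-\varepsilon}$, where the original needs only $n$.

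Corollary 1 leaves a gap between $\Omega(\varepsilon^2)$ and $\varepsilon$ in the exponent. We have also proved no lower bound for credulous dialogues. Their defences may be circular, so Lemma 3 does not apply to them.
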